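\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand\E{\mathbb{E}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\one{\mathbf{1}}

\begin{document}

\title{Cost Sharing in Stochastic Inoculation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study cost sharing in network inoculation when infection follows a general monotone random process. If no node would inoculate on its own, some mixed equilibrium is within a factor $O(n^{1/3}\log n)$ of the social optimum, and within $O(d\log n)$ if chains of infection have at most $d$ nodes. The exponent $1/3$ is optimal, and so is the second bound for $3\le d\le n^{1/4}$. On undirected random networks with a uniformly random source, the first bound holds for all fixed costs. If the virus is also stopped with a fixed positive probability in each round, the worst-case factor is $\Theta(\log^2 n)$.
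\end{abstract}

\section{Introduction}
In the inoculation game of Aspnes, Chang and Yampolskiy \cite{ACY}, the players are the $n\ge2$ nodes of a graph. A node may pay $C$ to be inoculated, or it may stay \emph{vulnerable} and lose $L$ if it is infected. A virus starts at a uniformly random node and follows every path of vulnerable nodes. Collins \cite{Collins} allowed nodes to pay toward one another's inoculation, and showed that on a cycle this improves the best equilibrium by a factor of order $\sqrt n$. That construction uses the shape of the cycle and the certainty of transmission. We ask what cost sharing achieves when both are given up.

Let $V$ be the set of nodes, and write $W+u$ and $W-u$ for $W\cup\{u\}$ and $W\setminus\{u\}$. An \emph{outbreak} is a map $F$ assigning to each set $W$ of vulnerable nodes a set $F(W)\subseteq W$ of infected nodes, such that:
\begin{itemize}
\item if $W\subseteq W'$ then $F(W)\subseteq F(W')$;
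\item if $i\in F(W)$ then $W$ contains a \emph{chain} for $i$, that is, a set $P$ with $i\in F(P)$ and $F(P-i)=P-i$.
\end{itemize}
The second condition says that the nodes which infect $i$ do not need $i$ to become infected themselves. The outbreak has \emph{depth} at most $d$ if chains can always be chosen with at most $d$ nodes. An \emph{infection model} is any probability distribution on outbreaks. The outbreak is drawn independently of the players' choices.

In the Aspnes model, a path from the source is a chain. The same is true for SIR epidemics and independent cascades, on directed or time-varying networks, with any number of sources and any correlations. In a threshold contagion, $i$ together with the nodes infected in earlier rounds is a chain. A virus limited to $d-1$ hops, as in \cite{KRSS}, has depth at most $d$.

The \emph{social optimum} and the \emph{stake} of a model are
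\[
\OPT=\min_{I\subseteq V}\bigl(C|I|+L\,\E|F(V\setminus I)|\bigr)\ ,\qquad \rho=L\max_i\Pr[i\in F(V)]\ .
\]
If $\rho\le C$, which holds in particular when $L\le C$, no node gains by buying its own inoculation.

Without cost sharing, every equilibrium can cost $\Omega(n)\cdot\OPT$, even at depth three. For example, split the nodes into a constant number of equal stars, each smaller than $nC/L$. Nobody inoculates, although inoculating the centers would reduce the total cost from $\Omega(n)$ to $O(1)$.

We show that with cost sharing, every model with $\rho\le C$ has an exact mixed Nash equilibrium of cost $O(n^{1/3}\log n)\cdot\OPT$. At depth $d$ the factor is $O(d\log n)$ (Theorem~\ref{Th:general}). For undirected random networks with a uniformly random source we remove the assumption $\rho\le C$, with constants depending on $L/C$ (Theorem~\ref{Th:network}). Theorems~\ref{Th:lower} and~\ref{Th:lowernet} give lower bounds that apply to all mixed equilibria.

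\section{Cost Sharing}
We use the game of \cite{Collins}. Node $i$ chooses a contribution $a^i_u\ge0$ for every node $u$, and $u$ is inoculated when $\sum_i a^i_u\ge C$. Contributions are never refunded. The cost of $i$ is its expected total contribution plus $L$ times its probability of infection, and the \emph{social cost} is the sum of these costs. ``Equilibrium'' means mixed Nash equilibrium.

This form of sharing goes back to network design games \cite{ADTW}; see \cite{Hoefer} for covering and cutting versions. Mixed equilibria for a single discrete public good were studied in \cite{PR}. Other work on the inoculation game treats hop limits \cite{KRSS}, altruism \cite{CDK} and bounded degrees \cite{DPR}, without payments between nodes. We know of no earlier bound for the cost-sharing game with random or hop-limited transmission.

Every equilibrium has social cost at most $Cn$, since each node can inoculate itself. An equilibrium always exists, because a mixed equilibrium of the finite game without sharing remains one here: against it, a contribution below $C$ has no effect, and a contribution of at least $C$ is no better than self-inoculation.

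Our equilibria have the following form. Each subsidized node is asked for a co-payment equal to its own risk, so it is willing to decline at random. The other nodes pay the balance.

A \emph{hazard vector} $h$ has entries $h_u\in[0,\frac12]\cup\{1\}$. Let $J=\{u:h_u\le\frac12\}$. Let $W$ contain each node $u$ independently with probability $h_u$, and let $\mu$ be the law of $W$. Put
\[
f_i(W)=\one\{i\in F(W)\}\ ,\qquad r_i=L\,\E f_i(W+i)\ .
\]
The \emph{risk} $r_i\le\rho$ is multilinear and nondecreasing in $h$, and does not depend on $h_i$. We write $\partial_u$ for the derivative in $h_u$, and $a(S)$ for $\sum_{u\in S}a_u$.

Suppose $i\notin A$ and inoculating $A$ saves $i$ from infection. Then $A$ meets a chain for $i$, so $A$ meets $F(W-i)\subseteq F(W)$. Therefore
\begin{equation}\label{eq:cause}
L\Pr\bigl[f_i(W+i)=1,\ f_i((W+i)\setminus A)=0\bigr]\le\sum_{v\in A}h_vr_v\ .
\end{equation}

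For $i\notin J$, call a nonnegative vector $(a^i_u)_{u\in J}$ \emph{safe} if
\begin{equation}\label{eq:safe}
a^i(S)\le L\Pr[f_i(W)\ne g]
\end{equation}
for every $S\subseteq J$ and every $\{0,1\}$-valued function $g$ of $F$ and $W\setminus S$. Safety is preserved by lowering entries and by averaging.

\begin{lemma}\label{L:eq}
Let $a^i$ be safe for each $i\notin J$, and suppose that
\begin{enumerate}
\item $\sum_i a^i_u\ge C$ for each $u\in J$ with $r_u<C$;
\item $h_u=0$ for each $u\in J$ with $r_u>C$;
\item either $\rho\le C$, or $r_i\le C/2$ for each $i\notin J$.
\end{enumerate}
Then there is an equilibrium of social cost at most $C|J|+\sum_{i\notin J}r_i$.
\end{lemma}
\begin{proof}
For $u\in J$ let $b_u=\min(r_u,C)$, and note that $b_u\ge2h_ur_u$. Lower the contributions so that $\sum_i a^i_u=C-b_u$. Each $i\notin J$ plays $a^i$. Each $u\in J$ pays $b_u$ toward itself if $u\notin W$, and otherwise pays nothing. Every node outside $W$ is then inoculated. So the cost of $u\in J$ is at most $b_u$, and the cost of $i\notin J$ is at most $a^i(J)+r_i$. These add up to the stated bound.

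Consider a deviation by $u\in J$. We may assume that it spends less than $b_u$, so $u$ is vulnerable and no node outside $J$ is inoculated. Let $A$ be the set of $v\in J-u$ to which it gives at least $b_v$. The vulnerable set is $(W+u)\setminus A$. By (\ref{eq:cause}) the deviation costs at least $b(A)+r_u-\sum_{v\in A}h_vr_v\ge b_u$.

Now let $i\notin J$. Taking $S=J$ in (\ref{eq:safe}), first with $g=0$ and then with $g=f_i(V)$, gives $a^i(J)+r_i\le\min(2r_i,\rho)\le C$. So $i$ cannot gain by paying $C$ for a node outside $J$. For any other deviation, let $S$ be the set of $u\in J$ to which $i$ gives less than $a^i_u$, and let $A$ be the set to which it gives at least $a^i_u+b_u$. The new infection indicator is $g=f_i((W\cup S)\setminus A)$, which is a function of $F$ and $W\setminus S$. By (\ref{eq:safe}), monotonicity and (\ref{eq:cause}),
\[
a^i(S)\le L\,\E g-r_i+2L\Pr[f_i(W)=1,\ g=0]\le L\,\E g-r_i+b(A)\ .
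\]
Hence the deviation costs at least $a^i(J)-a^i(S)+b(A)+L\,\E g\ge a^i(J)+r_i$. \qed
\end{proof}

\section{Two Sharing Rules}
Fix an optimal set $I$. Let $m=|I|$ and write $\OPT=Cm+R_I$. In this section and the next, hazards equal $1$ outside $I$, and only nodes outside $I$ contribute to others. Their total risk is $R(h)=\sum_{i\notin I}r_i$.

The \emph{first rule} charges for marginal risk. With $\tau=\sqrt{6m\ln n}$, it sets
\[
a^i_u=\frac1\tau\max\Bigl(0,\ h_u\partial_ur_i-\frac{\rho}{n}\Bigr)\qquad(i\notin I,\ u\in J)\ .
\]
The \emph{second rule} has an integer parameter $d\ge1$. Call $u\in J$ \emph{pivotal} for $i$ at $W$ if $f_i(W)=0$ and $f_i(W+u)=1$. Let $X_i(W)$ be the sum of the hazards of the pivotal nodes. The rule sets
\[
a^i_u=L\,\E\left[\frac{h_u\,\one\{F\text{ has depth}\le d,\ u\text{ is pivotal for }i\text{ at }W\}}{d+X_i(W)}\right].
\]
Let $\delta$ be the probability that the depth of $F$ exceeds $d$.

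The next proof adapts two standard bounds on the total influence of a Boolean function: the square-root bound for monotone functions and the bound for DNF formulas of small width \cite{Boppana,ODonnell}. Square-root bounds on influence are also familiar in the theory of public goods \cite{AS}.

\begin{lemma}\label{L:safe}
Both rules give safe vectors.
\end{lemma}
\begin{proof}
Consider the first rule and fix $S$ and $g$. We may assume that $S$ is nonempty and that $a^i_u>0$ on $S$. We may also assume $g\le f_i(V)$, by replacing $g$ with $gf_i(V)$. Let
\[
Y=\sum_{u\in S}\frac{\one\{u\in W\}-h_u}{1-h_u}\ .
\]
The terms are independent, have mean zero and lie in $[-1,1]$. Thus $|Y|\le m$, and Hoeffding's inequality gives $\Pr[|Y|>\tau]\le2e^{-\tau^2/2m}=2n^{-3}$. Conditioning on whether $u\in W$ shows that $L\,\E[f_i(W)Y]=\sum_{u\in S}h_u\partial_ur_i$. Since $Y$ is independent of $(F,g)$,
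\[
\sum_{u\in S}h_u\partial_ur_i=L\,\E[(f_i(W)-g)Y]\le\tau L\Pr[f_i(W)\ne g]+\frac{2m\rho}{n^3}\ .
\]
The last term is at most $\rho/n$, which proves (\ref{eq:safe}).

For the second rule we use a \emph{weighting principle}. For each outbreak, put nonnegative weights $\lambda(W,u)$ on the pairs $\{W,W+u\}$ with $u$ pivotal at $W$. Suppose that, for every set $W'$, the pairs containing $W'$ have total weight at most $\mu(W')$. Then the vector with entries $L\,\E_F\sum_W\lambda(W,u)$ is safe. Indeed, if $u\in S$ then $g$ takes the same value on both members of such a pair, so $f_i\ne g$ on one of them.

For outbreaks of depth at most $d$ take $\lambda(W,u)=\mu(W)h_u/(d+X_i(W))$, and otherwise take zero. If $f_i(W')=0$, the weight at $W'$ is at most $\mu(W')$ by the definition of $X_i$. If $f_i(W')=1$, each $u$ that is pivotal at $W'-u$ lies in every chain for $i$ inside $W'$. So there are at most $d$ pairs at $W'$, each of weight at most $\mu(W'-u)h_u/d\le\mu(W')/d$. \qed
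\end{proof}

It remains to find hazards at which the subsidized nodes are paid for. We start with small hazards and double the hazard of any node that collects too little.

Fix a rule and a target $\theta>0$, and let $k=\lceil\log_2n\rceil$. A \emph{run} is a sequence $h^0,h^1,\dots$ with $h^0_u=2^{-k}$ for $u\in I$. Each step changes the hazard of one node $u\in I$ in one of two ways:
\begin{itemize}
\item a \emph{doubling} replaces $h_u$ by $2h_u$, and is allowed if $0<h_u\le\frac12$ and the rule currently gives $\sum_ia^i_u<\theta$;
\item a \emph{reset} replaces a positive $h_u$ by $0$.
\end{itemize}
There are at most $km$ doublings and $m$ resets. Resets are needed only in Section~\ref{S:net}. Let $\pi_s$ be the product of $1-h_u$ over the resets among the first $s$ steps, where $h_u$ is the value just before the reset. Define
\[
\bar R=R(h^0)+\sum_{\text{doublings }s}\pi_s\bigl(R(h^s)-R(h^{s-1})\bigr)\ .
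\]
If there are no resets, $\bar R$ is the final value of $R$.

\begin{lemma}\label{L:run}
Under the first and second rules respectively, every run satisfies
\begin{align}
\bar R&\le R_I+m\rho+km(\tau\theta+\rho)\ ,\label{eq:run1}\\
\bar R&\le 2R_I+2m\rho+5dkm\theta+nL\delta\ .\label{eq:run2}
\end{align}
\end{lemma}
\begin{proof}
Initially $W$ meets $I$ with probability at most $m/n$, so $R(h^0)\le R_I+m\rho$. Under the first rule a doubling raises $R$ by $\sum_{i\notin I}h_u\partial_ur_i\le\tau\theta+\rho$. This gives (\ref{eq:run1}).

Under the second rule a single doubling may be expensive, so we analyze the whole run at once. Take independent variables $\xi_u$, uniform on $(0,1]$, and let $W_s=\{u:\xi_u\le h^s_u\}$. Let $\mathcal E_s$ be the event that, at each reset $s'\le s$, the node being reset is outside $W_{s'-1}$. This event has probability $\pi_s$ and depends only on the variables of the nodes already reset. On $\mathcal E_s$ we have $W_0\subseteq\dots\subseteq W_s$.

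Fix $i\notin I$. Let $D_0$ be the event $f_i(W_0)=1$. For a doubling $s$, let $D_s$ be the event that $\mathcal E_s$ holds, $f_i(W_{s-1})=0$ and $f_i(W_s)=1$. These events are disjoint. Call their union $D$, and let $D^+=D\setminus D_0$. At a doubling, $\mathcal E_s$ is independent of $(F,W_{s-1},W_s)$. Hence $\bar R$ is the sum of $L\Pr[D]$ over all $i\notin I$. Outbreaks of depth greater than $d$ contribute at most $nL\delta$ to this sum.

Now fix an outbreak of depth at most $d$. On $D_s$ with $s\ge1$, let $X$ be the value of $X_i(W_{s-1})$ under the hazards $h^{s-1}$. We claim that
\begin{equation}\label{eq:switch}
\E[X\one_{D^+}]\le\bigl(d+\tfrac12\bigr)\Pr[D]\ .
\end{equation}
The node being doubled contributes at most $\frac12$ to $X$. To count the other contributions, call $v$ \emph{essential} if some $D_s$ occurs and $f_i(W_s-v)=0$. There are at most $d$ essential nodes, and none outside the event $D$.

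Fix $v$ and all the variables except $\xi_v$. Suppose that for some value of $\xi_v$ an event $D_s$ occurs at which $v$ is not the node doubled and contributes $h^{s-1}_v>0$ to $X$. Then $v$ has not been reset by step $s$, and $v$ lies in none of $W_0,\dots,W_s$. Thus $s$ is the first time at which $f_i(W_s-v)=1$, so $s$ is determined by the fixed variables. The conditional expectation of this contribution is therefore at most $h^{s-1}_v$.

On the other hand, suppose $\xi_v\le h^{s-1}_v$. Then $\mathcal E_s$ still holds, $f_i(W_{s-1})=1$ and $f_i(W_{s-1}-v)=0$. So some $D_{s'}$ with $s'<s$ occurs, and $v$ is essential. The expected contribution of $v$ is thus at most the probability that $v$ is essential. Summing over $v$ proves (\ref{eq:switch}).

By (\ref{eq:switch}) we have $\E[(d+X)\one_{D^+}]\le\frac{5d}2\Pr[D]$. Integrating the inequality $1\le\frac{d+X}{5d}+\frac{5d}{4(d+X)}$ over $D^+$ and rearranging gives
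\[
\Pr[D]\le2\Pr[D_0]+\frac{5d}2\sum_{\text{doublings }s}\E\left[\frac{\one_{D_s}}{d+X}\right].
\]
If step $s$ doubles $h_u$, then $D_s$ requires that $u$ be pivotal at $W_{s-1}$ and then enter $W_s$. Given $W_{s-1}$, it enters with probability $h_u/(1-h_u)\le2h_u$. So the term for $s$, multiplied by $L$ and integrated over the outbreaks of depth at most $d$, is at most $2a^i_u$. These amounts sum over $i$ to less than $2\theta$, and (\ref{eq:run2}) follows. \qed
\end{proof}

\begin{theorem}\label{Th:general}
In every infection model with $\rho\le C$, the cost-sharing game has an equilibrium of social cost $O(n^{1/3}\log n)\cdot\OPT$. If in addition all outbreaks have depth at most $d$, it has an equilibrium of social cost at most $(5d\lceil\log_2n\rceil+3)\cdot\OPT$.
\end{theorem}
\begin{proof}
Take $\theta=C$ and perform doublings until none is allowed. Every $u\in J$ now collects at least $C$, and all risks are at most $C$. Lemmas~\ref{L:eq} and~\ref{L:safe} give an equilibrium of cost at most $Cm+\bar R$. The second statement follows from (\ref{eq:run2}) with $\delta=0$.

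By (\ref{eq:run1}), the first rule gives cost $O(1+\sqrt m\log^{3/2}n)\cdot\OPT$. This proves the first statement if $m\le n^{2/3}/\log n$. For larger $m$, every equilibrium has cost at most $Cn\le\frac nm\OPT\le n^{1/3}\log n\cdot\OPT$. \qed
\end{proof}

\section{Random Networks}\label{S:net}
A \emph{network model} consists of a random undirected graph $\Gamma$ on $V$, with any distribution, and a number $\beta\in(0,1]$. Independently of $\Gamma$ and of each other, we choose a uniformly random source and a lifetime $T$ with $\Pr[T\ge j]=\beta^j$. A vulnerable source infects the nodes within distance $T$ of it in the induced graph $\Gamma[W]$. An inoculated source infects nobody.

A fixed graph with $\beta=1$ is the Aspnes model. Keeping each edge independently gives the Reed--Frost epidemic. When $\beta<1$, a cure arrives with probability $1-\beta$ in each round.

We now allow $L>C$, as in the example of \cite{Collins}. The difficulty is that a node whose risk exceeds $C$ will not randomize, while contributions to other nodes may rely on its doing so.

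\begin{theorem}\label{Th:network}
Fix $C,L>0$. In every network model, the cost-sharing game has an equilibrium of social cost $O(n^{1/3}\log n)\cdot\OPT$. If $\beta<1$, it has one of social cost $O\bigl(\frac{\log^2n}{1-\beta}\bigr)\cdot\OPT$. The constants depend only on $L/C$.
\end{theorem}
\begin{proof}
For the second rule take $d=\lceil\ln n/(1-\beta)\rceil$. The depth is at most $T+1$, so $\delta\le\beta^d\le1/n$. Since $\OPT\ge\min(C,L)$, we have $nL\delta=O(\OPT)$. If $L\le C$, the proof of Theorem~\ref{Th:general} now applies.

So let $q=C/L<1$ and take $\theta=4C$. Let $B$ be $Cm$ plus the right side of (\ref{eq:run1}) or (\ref{eq:run2}), according to the rule. As before, it suffices to find an equilibrium of cost $O(B)$. Put $M=Cqn/8$. We may assume
\[
B\le q^2M/100\ ,
\]
since otherwise $Cn=O(B)$ and any equilibrium will do. In particular $m\le qn/4$.

We first show that a vulnerable node of high risk makes the total risk large:
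\begin{equation}\label{eq:hub}
r_v\ge C/2\quad\Longrightarrow\quad R|_{h_v=1}\ge M\ .
\end{equation}
Let $N=\sum_j\beta^{\mathrm{dist}(v,j)}$, summed over the component of $v$ in $\Gamma[W+v]$. Then $\E N=nr_v/L\ge qn/2$. The triangle inequality gives $\beta^{\mathrm{dist}(i,j)}\ge\beta^{\mathrm{dist}(i,v)}\beta^{\mathrm{dist}(v,j)}$. Summing over $i\notin I$ and all $j$, and using convexity,
\[
R|_{h_v=1}\ge\frac Ln\,\E[(N-m)N]\ge r_v(\E N-m)\ge M\ .
\]

Now perform the following run. If some $u\in I$ has $h_u>0$ and $r_u>3C/4$, reset it. Otherwise perform a doubling, and stop if none is allowed. Let $h$ and $\pi$ be the final values, and let $Z$ be the set of reset nodes.

If step $s$ resets $u$, then by (\ref{eq:hub})
\[
\pi_{s-1}R(h^{s-1})-\pi_sR(h^s)=\pi_{s-1}h^{s-1}_u\,R(h^{s-1})|_{h_u=1}\ge(\pi_{s-1}-\pi_s)M\ .
\]
Adding up all steps gives $\pi R(h)+(1-\pi)M\le\bar R\le B$. Thus $1-\pi\le q^2/100$ and $R(h)\le2B$. The hazards erased by resets sum to at most $\ln(1/\pi)\le q^2/50$, so all the resets together lower any one risk by at most $C/50$. Each $u\in Z$ therefore ends with $r_u\ge C/2$, and (\ref{eq:hub}) gives
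\begin{equation}\label{eq:slope}
\partial_uR(h)\ge M-2B\ge M/2\qquad(u\in Z)\ .
\end{equation}

Some nodes of $Z$ may end with risk below $C$, and these must still be paid for. Let $\varepsilon=8C/M$, so that $m\varepsilon\le8B/M\le q/4$. Keep the hazards outside $Z$ fixed. On $[0,\varepsilon]^Z$, consider the map that replaces each coordinate $x_u$ by the point of $[0,\varepsilon]$ nearest to $x_u+C-r_u(x)$. By Brouwer's theorem it has a fixed point. In the resulting hazard vector $h'$, a node $u\in Z$ has $h'_u=\varepsilon$ if $r_u(h')<C$, and $h'_u=0$ if $r_u(h')>C$.

Passing from $h$ to $h'$ leaves $J$ unchanged and raises each risk by at most $m\varepsilon L\le C/4$. So the nodes of $J\setminus Z$ have risk at most $C$, and condition~2 of Lemma~\ref{L:eq} holds. Also
\[
R(h')\le2B+nm\varepsilon L\le66B/q^2<M\ ,
\]
so condition~3 follows from (\ref{eq:hub}).

For condition~1 we combine two vectors for each $i\notin I$. Under the law $\mu'$ given by $h'$, the event $W\cap Z=\emptyset$ has probability at least $\frac12$, and conditioning on it gives the law $\mu$. Hence if $a^i$ is the vector given by the rule at $h$, then $a^i/2$ is safe at $h'$. Next, put weight $\varepsilon\mu'(W)$ on each pivotal pair $\{W,W+u\}$ with $W\cap Z=\emptyset$, $u\in Z$ and $h'_u=\varepsilon$. The total weight at such a $W$ is at most $m\varepsilon\mu'(W)\le\mu'(W)$. The set $W+u$ lies in only one such pair, whose weight is at most $\mu'(W+u)$. The weighting principle thus gives a safe vector that pays each of these nodes $u$ at least $\varepsilon\,\partial_ur_i(h)/2$.

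Average the two vectors. Each node of $J\setminus Z$ collects at least $\theta/4=C$. By (\ref{eq:slope}), each node of $Z$ with risk below $C$ collects at least $\varepsilon M/8=C$. Lemma~\ref{L:eq} gives an equilibrium of cost at most $Cm+R(h')=O(B)$. \qed
\end{proof}

\section{Lower Bounds}
We now construct models in which each potential contributor is protected by two barriers in series. It will pay for one barrier only to the extent that this barrier holds while the other fails. We arrange that, whichever nodes are inoculated, few contributors are in that position.

Let $U$ be a binary vector space with $m$ elements. Each nonzero linear form \emph{splits} $U$ into halves $A$ and $A'$. Given $W$, write $x=|W\cap A|$, $x'=|W\cap A'|$ and $s=|W\cap U|$. By Parseval's identity, the sum of $(x-x')^2$ over the $m-1$ splits is $ms-s^2\le(m-1)s$. Since $s(\sqrt x-\sqrt{x'})^2\le(x-x')^2$, the average of $|\sqrt x-\sqrt{x'}|$ over the splits is at most $1$.

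Let $y$ be a nondecreasing function, possibly taking the value $-\infty$, such that $y(x)-y(x')\le3(\sqrt x-\sqrt{x'})$ for $x\ge x'\ge x_0$. Let $j$ range over $K$ consecutive integers in $[y(x_0),y(m/4)]$. Call nondecreasing functions $\varphi_j$ with values in $[0,1]$ a \emph{ladder} if
\[
\varphi_j(m/4)\ge\tfrac12\ ,\qquad\varphi_j(x)\le e^{(y(x)-j)/3}\ ,\qquad1-\varphi_j(x)\le e^{(j-y(x))/3}+\tfrac1K\ .
\]
Consider $\sum_j\varphi_j(x)(1-\varphi_j(x'))$. The terms with $j\ge y(x)$ total at most $4$, and those with $j\le y(x')$ total at most $5$. There are at most $1+3|\sqrt x-\sqrt{x'}|$ other terms. So for every $W$,
\begin{equation}\label{eq:ladder}
\sum_{\text{splits}}\sum_j\Bigl(\varphi_j(x)(1-\varphi_j(x'))+\varphi_j(x')(1-\varphi_j(x))\Bigr)\le40m\ .
\end{equation}

\begin{theorem}\label{Th:lower}
Fix $C,L>0$ and let $n$ be large. For each $3\le d\le n^{1/4}$ there is an infection model on $n$ nodes, with $\rho\le C$ and depth at most $d$, in which every equilibrium costs $\Omega(d\log n)\cdot\OPT$. There is also a model with $\rho\le C$ in which every equilibrium costs $\Omega(n^{1/3})\cdot\OPT$.
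\end{theorem}
\begin{proof}
Let $m$ be the largest power of two not exceeding $n^{2/3}$. Take $\ell=\lfloor(d-1)/2\rfloor$ for the first statement and $\ell=\lfloor\sqrt m/5\rfloor$ for the second. Let $y(x)=\ln\binom x\ell$ and $x_0=2\ell^2$. For $x\ge x_0$,
\[
y(x+1)-y(x)\le\frac{2\ell}{x+1}\le3(\sqrt{x+1}-\sqrt x)\ .
\]
Since $y(m/4)-y(x_0)\ge\ell\ln\frac{m}{8\ell^2}$, we can take $K=\lfloor\ell\ln\frac{m}{8\ell^2}\rfloor$. This is $\Theta(d\log n)$ in the first case and $\Theta(n^{1/3})$ in the second. In both cases $(K+1)m\le n$. The functions $\varphi_j(x)=1-\exp(-e^{y(x)-j})$ form a ladder.

The nodes are the elements of $U$, one \emph{target} for each pair of an index $j$ and a split, and idle nodes that are never infected. Let $\sigma=\min(L,C/400)$. With probability $1-\sigma/L$ nobody is infected. Otherwise all vulnerable nodes of $U$ are infected. For each target, the $\ell$-subsets of its two halves are then marked independently with probability $1-\exp(-e^{-j})$. A vulnerable target is infected if each of its halves contains a marked subset of $W$. The depth is at most $2\ell+1$ and the stake is $\sigma$. Given $W$, a vulnerable target has expected loss $\sigma\varphi_j(x)\varphi_j(x')$.

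Consider any equilibrium. A target can cancel its contributions to $A$ and keep the rest of its strategy. This raises its expected loss by at most $\sigma\,\E[\varphi_j(x')(1-\varphi_j(x))]$, so its expected contribution to $A$ is no larger than that. The same holds with the halves exchanged. A node of $U$ contributes at most $\sigma$ in expectation, and an idle node contributes nothing. By (\ref{eq:ladder}), the expected total contribution to $U$ is at most $41\sigma m\le Cm/8$.

By Markov's inequality, with probability at least $\frac12$ no more than $m/4$ nodes of $U$ are inoculated. In that event $x,x'\ge m/4$ for every split, so each target is either inoculated or has expected loss at least $\sigma/4$. The social cost is therefore at least $K(m-1)\sigma/8$. Inoculating $U$ shows that $\OPT\le Cm$. \qed
\end{proof}

The same obstruction can be built into an undirected network. It shows that the second bound of Theorem~\ref{Th:network} is tight for each fixed $\beta<1$.

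\begin{theorem}\label{Th:lowernet}
Fix $C,L>0$ and $\beta\in(0,1]$. For infinitely many $n$ there is a network model in which every equilibrium costs $\Omega(\log^2n)\cdot\OPT$.
\end{theorem}
\begin{proof}
Let $m$ be a large power of two. Choose an integer $\ell=\Theta(\log m)$ so that $2^\ell\le m^{1/40}$ and $\alpha=\beta^{4\ell+1}\ge m^{-1/40}$. Take $y(x)=\ell\ln x$ and $x_0=m^{2/3}$, which meet the growth condition and allow $K=\Theta(\log^2m)$. Put
\[
\varphi_j(x)=1-\bigl(1-(1-2^{-t})^\ell\bigr)^{2^\ell}\ ,\qquad t=xe^{-j/\ell}\ .
\]
To see that this is a ladder, let $\psi(t)=2(1-2^{-t})$ and note that $t^\ell=e^{y(x)-j}$. We have $\varphi_j\le\psi^\ell$ and $1-\varphi_j\le\exp(-\psi^\ell)\le\psi^{-\ell}$. Also $\psi(1)=1$ and $t\psi'/\psi\ge\frac13$ on $(0,2]$. Thus $\psi\le t^{1/3}$ on $[0,1]$, $\psi\ge t^{1/3}$ on $[1,2]$, and $\psi^{-\ell}\le2^{-\ell/3}\le1/K$ for $t\ge2$. Since $t\ge1$ at $x=m/4$, all three conditions follow.

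Let $N=K(m-1)$, $\sigma=C/1000$, $w=\lceil m^{1/20}\rceil$ and $z=\lfloor\sigma N^2/(Lw\alpha)\rfloor$. Besides $U$ there are $N$ \emph{groups} of nodes, one for each index $j$ and split. A group consists of $w$ \emph{blocks} of $z$ nodes. So $n=Nwz+m$, which is polynomial in $m$.

To generate $\Gamma$, choose a group uniformly and make each of its blocks a clique. Give each block $2^\ell$ \emph{rows} for $A$ and $2^\ell$ rows for $A'$, where a row is a sequence of $\ell$ sets called \emph{gates}. Each node of a half joins each gate for that half independently, with probability $1-2^{-e^{-j/\ell}}\le m^{-2/3}$. There are at most $m^{1/10}$ gates per half, so the probability that some node joins two gates is at most $m^{-2/15}$. In that case add no further edges. Otherwise add all edges
\begin{itemize}
\item between consecutive gates of each row;
\item between each block and the first gates of its $A$-rows;
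\item between the last gates of its $A$-rows and the first gates of its $A'$-rows;
\item between the last gates of $A'$-rows belonging to different blocks.
\end{itemize}
Call a row \emph{open} if each of its gates meets $W$. Vulnerable nodes in two different blocks are connected exactly when both blocks have an open row for each half, and their distance is then $4\ell+1$. Given the group and $W$, the probability of connection is within $m^{-2/15}$ of $\varphi_j(x)^2\varphi_j(x')^2$. If all such connections were certain, the expected loss of a group from sources in other blocks would be
\[
\frac1N\cdot wz\cdot\frac{(w-1)z}{n}\cdot L\alpha=(1-o(1))\sigma\ .
\]

Apply the deviations used for Theorem~\ref{Th:lower} to each member of each group. Losses from sources in the member's own block do not change. The largest possible losses from sources in $U$ total at most $Lm/N$ over all members. Each node of $U$ has risk at most $L(wz+m)/n=o(1)$, which bounds its contribution. Using $1-\varphi^2\le2(1-\varphi)$ and (\ref{eq:ladder}), the expected total contribution to $U$ is at most
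\[
80\sigma m+4\sigma Nm^{-2/15}+o(m)\le Cm/8\ .
\]

Again, with probability at least $\frac12$ we have $x,x'\ge m/4$ for every split. In that event, either at least $z/2$ nodes are inoculated, which costs $\Omega(N)$, or every block is at least half vulnerable, so that each group loses $\Omega(\sigma)$. The social cost is therefore $\Omega(N)=\Omega(m\log^2n)$. Inoculating $U$ gives $\OPT\le Cm+L(1+z/N)=O(m)$. \qed
\end{proof}

Note that the edges in this last construction are correlated. We do not claim that Theorem~\ref{Th:network} is tight for a fixed graph or for independent edges, and we do not treat general infection models with $\rho>C$. Finally, the equilibria of Lemma~\ref{L:eq} use little randomness: every payment toward another node is deterministic, and only the co-payments are random. We do not know whether pure equilibria can achieve the $O(d\log n)$ bound of Theorem~\ref{Th:general}.

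\end{document}
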